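\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\DL}{\mathbf{D}_\mathrm{L}}
\newcommand{\DU}{\mathbf{D}_\mathrm{U}}
\newcommand{\NL}{\mathbf{N}_\mathrm{L}}
\newcommand{\NU}{\mathbf{N}_\mathrm{U}}
\newcommand{\BT}{\mathbf{B}_\mathrm{T}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\LARGE\textbf{Exact updating of uncertainty sets with one scalar multiplier}}
\author{Claude}
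\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the polytope of states that a linear discrete-time plant can occupy when its disturbances and measurement errors are bounded. Hill, Luo and Schwerdtfeger described how the points and normal cones of this polytope propagate, using linear programming duality over the whole measurement history. We give a short proof that involves one time step and one scalar multiplier, found by comparing ratios at vertices. No duality or separation theorem is assumed, and their duality theorem follows as a consequence. One implication in their statements is false as printed; we give counterexamples and prove the exact equivalence.
\end{abstract}

\section{INTRODUCTION}

Suppose that a known linear plant is driven by a bounded disturbance, and that its output is observed with a bounded error. The states that the observations have not ruled out form the \textit{uncertainty set}. The task of set membership estimation is to update this set each time an observation arrives.

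The subject goes back to Schweppe \cite{Sch} and Witsenhausen \cite{Wit}. The latter used conjugate functions to obtain a recursion for the support function of the set. Hill, Luo and Schwerdtfeger \cite{HLS14,HLS} showed that a boundary point and an outward normal can be updated together, the point by the plant and the normal by a dual plant, if the signals of the two plants are \textit{aligned}. The main results of \cite{HLS} are Theorem 10, which gives this rule, and Theorem 11, which says that the rule misses nothing. An algorithm for plants with a lag is built on them in \cite{HL}. Our theorem numbers and comments refer to the arXiv text of \cite{HLS}.

Both results are derived there from Theorem 7, a duality theorem for two programs whose variables are entire signal histories. Its proof converts one program to standard form, invokes linear programming duality, and identifies the outcome with the other program by calculations with Toeplitz and Bezoutian matrices. One could instead appeal to the polyhedral calculus of conjugates and normal cones \cite[Sections 20 and 23]{Roc}. That leaves the essential point, the existence of a multiplier with no interior point assumption, to a polyhedral separation theorem.

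In this paper we prove that point directly. An update cuts a polytope with a single hyperplane, so a single number is sought. Each vertex off the hyperplane bounds this number from below or from above, and two opposite bounds are compatible because the segment between the two vertices crosses the hyperplane. Both propagation theorems are then read off from one chain of two inequalities. The whole argument consists of the identity (\ref{identity}) and Appendices A--C. Theorem 7 of \cite{HLS} is no longer needed, and we deduce it afterwards.

The ingredients are classical. The comparison of ratios is the one-dimensional extension step in the proof of the Hahn--Banach theorem, or equally Fourier--Motzkin elimination of one unknown \cite[Lecture 1]{Zie}. Our Theorem \ref{fund} is a form of Witsenhausen's recursion, and minimisation in one variable was used to evaluate the support function of a hyperplane section by Le Guernic and Girard \cite{LG}. The dual plant, alignment and the set $M$ below are from \cite{HLS14,HLS}. What we contribute is the short route to the propagation theorems.

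There is also a correction. The ``only if'' half of \cite[Theorem 10]{HLS}, restated in \cite[Theorem 5]{HL}, is false if read literally, as Section \ref{examples} shows. We prove it under a condition that its original proof uses tacitly, and show that this condition is necessary. The ``if'' half, and Theorems 7 and 11 of \cite{HLS}, are proved with no added hypothesis.

\section{Basic Setup}

The plant has scalar input $u_k$ and scalar output $y_k$, and the measurement is $z_k$. All that is known of the noise is that $|u_k|\le1$ and $|y_k-z_k|\le1$ for $k\ge1$.

\subsection{Notation}

We write $(\f)_i$ for a component of a vector, and $y_{s:t}$ for the column $(y_s,\dots,y_t)$. The state on which $u_k$ acts is $\x_k$. Thus the known initial state, called $\x_0$ in \cite{HLS}, is $\x_1$. Within a single update we omit the subscript $k$ from signals and states, and a superscript $+$ stands for time $k+1$.

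\subsection{State-space representations}

Let the transfer function be the quotient of the coprime polynomials $n_1+n_2\lambda+\dots+n_{m+1}\lambda^m$ and $d_1+d_2\lambda+\dots+d_{m+1}\lambda^m$, where $d_1=1$ and $d_{m+1}\ne0$. We use the realisations of \cite{HLS}. The \textit{primal system} is
\begin{equation}\label{primal}
\x^+=\A\x+\B u,\qquad y=\CC\x+n_1u,
\end{equation}
with
\[
\A=\begin{bmatrix}\mathbf 0&\mathbf I_{m-1}\\-d_{m+1}&-d_m\ \cdots\ -d_2\end{bmatrix},\quad
\B=\begin{bmatrix}\mathbf 0\\1\end{bmatrix},\quad
\CC=[n_{m+1},\dots,n_2]-n_1[d_{m+1},\dots,d_2].
\]
The \textit{dual system} has state $\f\in\R^m$, input $y^*$ and output $u^*$, and is given by
\begin{equation}\label{dual}
\f^+=\A^*\f+\B^*y^*,\qquad n_{m+1}y^*+d_{m+1}u^*=-(\f)_1,
\end{equation}
where, for $i=1,\dots,m$ and with $(\f)_{m+1}:=0$,
\[
(\A^*\f)_i=(\f)_{i+1}-\frac{d_{m+1-i}}{d_{m+1}}(\f)_1,\qquad
(\B^*)_i=n_{m+1-i}-\frac{d_{m+1-i}}{d_{m+1}}\,n_{m+1}.
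\]

The dual system is simpler when run backwards. With $(\f^+)_0:=0$, the equations (\ref{dual}) amount to
\[
(\f^+)_i=(\f)_{i+1}+n_{m+1-i}\,y^*+d_{m+1-i}\,u^*,\qquad i=0,\dots,m.
\]
Solve the equation with $i=m$ for $u^*$ and substitute in the others. This shows that (\ref{dual}) is equivalent to
\begin{equation}\label{back}
\f=\A^\T\f^+-\CC^\T y^*,\qquad u^*=\B^\T\f^+-n_1y^*.
\end{equation}
From (\ref{back}) we have the usual adjoint identity: for all $(\x,y,u)\in\R^{m+2}$,
\begin{equation}\label{identity}
\ip{\f}{\x}+y^*y+u^*u=\ip{\f^+}{\A\x+\B u}-y^*(\CC\x+n_1u-y).
\end{equation}

\subsection{Polytopes}

A \textit{polytope} is the convex hull of a finite set; it may have empty interior. For a non-empty polytope $S$, the \textit{support function} and the \textit{normal cone} at $\x\in S$ are
\[
h_S(\f)=\max_{\x'\in S}\ip{\f}{\x'},\qquad \NC_S(\x)=\{\f:\ip{\f}{\x}=h_S(\f)\}.
\]

\subsection{State propagation}

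The noise bounds confine $(y,u)$ to the square $Q=Q(z_k)=[z_k-1,z_k+1]\times[-1,1]$. The uncertainty sets are $S_1=\{\x_1\}$ and
\begin{equation}\label{recursion}
S_{k+1}=\{\A\x+\B u:\ (\x,y,u)\in S_k\times Q,\ \ \CC\x+n_1u-y=0\}.
\end{equation}
Each is a linear image of a hyperplane section of a polytope, and hence a polytope (see Remark \ref{section}). As in \cite{HLS}, the measurements are taken to be consistent, so that these sets are non-empty.

\begin{definition}
A \textit{precursor} of $\x^+$ is a state $\x\in S_k$ such that (\ref{primal}) holds for some $(y,u)\in Q$.
\end{definition}

\section{The one-step program and its dual}

\subsection{Primal and dual}

Fix $\f^+\in\R^m$. The one-step primal program maximises $\ip{\f^+}{\A\x+\B u}$ under the constraints in (\ref{recursion}). Its value is $h_{S_{k+1}}(\f^+)$. The one-step dual program minimises, over $y^*\in\R$, the function
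\begin{equation}\label{J}
J_{\f^+}(y^*):=h_{S_k}(\f)+h_Q(y^*,u^*),\qquad\text{with $\f$ and $u^*$ given by (\ref{back})}.
\end{equation}
Here $h_Q(y^*,u^*)=|y^*|+|u^*|+y^*z_k$.

\subsection{Alignment}

\begin{definition}
A point $(y,u)\in Q$ is \textit{aligned} with $(y^*,u^*)$ if $y-z_k=\operatorname{sgn}y^*$ whenever $y^*\ne0$, and $u=\operatorname{sgn}u^*$ whenever $u^*\ne0$.
\end{definition}

These are the conditions for $(y,u)$ to maximise $y^*y+u^*u$ over the square. So for $(y,u)\in Q$,
\begin{equation}\label{align}
y^*y+u^*u\le h_Q(y^*,u^*),\quad\text{with equality exactly when the pairs are aligned.}
\end{equation}

\subsection{Fundamental theorem}

The next result supplies the multiplier. It is proved in Appendix A.

\begin{theorem}\label{fund}
For every $\f^+\in\R^m$ the function $J_{\f^+}$ attains its minimum, and the minimum value is $h_{S_{k+1}}(\f^+)$.
\end{theorem}

The propagation rule is expressed through the following set of primal and dual inputs.

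\begin{definition}
For $\x\in S_k$ and $\f\in\NC_{S_k}(\x)$, let $M(\x,\f,z_k)$ consist of those $(u,y^*)$ for which $(y,u)$ lies in $Q$ and is aligned with $(y^*,u^*)$, where $y$ and $u^*$ are the outputs given by (\ref{primal}) and (\ref{dual}).
\end{definition}

In the language of \cite{HLS}, the two output equations place $(y,u)$ on the primal line $L(\x)$ and $(y^*,u^*)$ on the dual line $L^*(\f)$.

\section{Main results}

The two propagation theorems are proved in Appendices B and C. They hold at every time $k\ge1$, and indeed with any polytope in place of $S_k$.

\begin{theorem}\label{forward}
Let $\x\in S_k$, $\f\in\NC_{S_k}(\x)$ and $u,y^*\in\R$. Put $\x^+=\A\x+\B u$ and $\f^+=\A^*\f+\B^*y^*$. Then $(u,y^*)\in M(\x,\f,z_k)$ if and only if both of the following hold:
\begin{enumerate}
\item[(a)] $\x^+\in S_{k+1}$ and $\f^+\in\NC_{S_{k+1}}(\x^+)$;
\item[(b)] $(\CC\x+n_1u,\,u)\in Q$ and $y^*$ minimises $J_{\f^+}$.
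\end{enumerate}
\end{theorem}

Theorem 10 of \cite{HLS} is this statement without (b). Its proof treats the given $u$ and $y^*$ as the last terms of optimal primal and dual sequences, and this is where (b) is assumed. Since membership of $M$ implies (b), no weaker addition to (a) can give an equivalence.

The second result is Theorem 11 of \cite{HLS}.

\begin{theorem}\label{backward}
Let $\x^+\in S_{k+1}$ and $\f^+\in\NC_{S_{k+1}}(\x^+)$. For every precursor $\x$ of $\x^+$ one can find $\f\in\NC_{S_k}(\x)$ and $(u,y^*)\in M(\x,\f,z_k)$ with $\x^+=\A\x+\B u$ and $\f^+=\A^*\f+\B^*y^*$.
\end{theorem}

Together the theorems give an equivalence with no side condition. We have $\x^+\in S_{k+1}$ and $\f^+\in\NC_{S_{k+1}}(\x^+)$ if and only if
\[
(\x^+,\f^+)=(\A\x+\B u,\ \A^*\f+\B^*y^*)\quad\text{for some }\x\in S_k,\ \f\in\NC_{S_k}(\x),\ (u,y^*)\in M(\x,\f,z_k).
\]
So the description in \cite{HLS} of the updated set and its normal cones is unaffected by the correction.

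Finally we recover the duality theorem for whole histories. Some matrices are needed to state it. Let $k\ge m$, and put $d_i=0$ for $i\notin\{1,\dots,m+1\}$. Let $\D$ be the $k\times k$ matrix $(d_{1+i-j})$, and let $\DL$ and $\DU$ be the $m\times m$ matrices $(d_{1+i-j})$ and $(d_{m+1+i-j})$. Form $\N$, $\NL$ and $\NU$ from the $n_i$ in the same way. The Bezoutian $\BT=\DL\NU-\NL\DU$ of two coprime polynomials is invertible \cite{HR}. The programs of \cite{HLS}, in variables $\yy,\uu,\yy^*,\uu^*\in\R^k$, are
\begin{align*}
\mathcal P:\quad&\max\ \ip{\f^+}{\BT^{-1}(\NU u_{k-m+1:k}-\DU y_{k-m+1:k})}\\
&\text{subject to }\ \D\yy-\N\uu=\begin{bmatrix}\BT\x_1\\\mathbf 0\end{bmatrix},\quad (y_j,u_j)\in Q(z_j)\ \text{ for }j=1,\dots,k;\\[1ex]
\mathcal D:\quad&\min\ \|\yy^*\|_1+\|\uu^*\|_1+\ip{\yy^*}{z_{1:k}}+\ip{\x_1^*}{\x_1}\\
&\text{subject to }\ \N^\T\yy^*+\D^\T\uu^*=\begin{bmatrix}\mathbf 0\\\f^+\end{bmatrix},
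\end{align*}
where $\x_1^*:=-\NU^\T y^*_{1:m}-\DU^\T u^*_{1:m}$.

\begin{theorem}\label{history}
If $S_{k+1}$ is non-empty, then $\mathcal P$ and $\mathcal D$ attain the same finite optimal value. Feasible solutions $(\yy,\uu)$ and $(\yy^*,\uu^*)$ are both optimal exactly when they are aligned at each time $j=1,\dots,k$.
\end{theorem}

This is Theorem 7 of \cite{HLS}. It is obtained in Appendix D by applying Theorem \ref{backward} at each time step.

\section{Numerical examples}\label{examples}

Two examples show that neither half of condition (b) can be dropped. Take the plant $\lambda/(1-\lambda)$, for which $m=1$ and
\[
x^+=x+u,\qquad y=x,\qquad f^+=u^*=f+y^*.
\]
Choose any $k\ge3$, with $x_1=0$ and $z_1=\dots=z_{k-1}=0$. Then $S_k=[-2,2]$. Let $x=2$, so that $\NC_{S_k}(x)=[0,\infty)$.

First let $z_k=2$, which gives $S_{k+1}=[0,3]$. With $f=1$ and $(u,y^*)=(1,1)$ we get $x^+=3$ and $f^+=2$. Thus (a) holds, and $(y,u)=(2,1)\in Q$. But $y=z_k$, so alignment requires $y^*=0$, and $(1,1)\notin M(x,f,z_k)$. Here $J_{f^+}(t)=2|2-t|+|t|+2+2t$, which equals $7$ at $t=1$ and $6$ at $t=0$.

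Next let $z_k=0$, which gives $S_{k+1}=[-2,2]$. With $f=0$ and $(u,y^*)=(0,1)$ we get $x^+=2$ and $f^+=1$. Again (a) holds, and now $y^*$ is a minimiser, since $J_{f^+}(1)=2=h_{S_{k+1}}(1)$. But $(y,u)=(2,0)\notin Q$, and $M(x,f,z_k)$ is empty. The point $x^+$ belongs to $S_{k+1}$ because it is reached from a different state.

\section{CONCLUSIONS}

The propagation of points and normal cones of uncertainty sets follows from the adjoint identity and the choice of one number between two finite lists of ratios.

The same proof covers the time-varying and multivariable plants raised as future work in \cite{HLS}. Appendices A--C use only one time step, and use the matrices only through (\ref{identity}). One may therefore take arbitrary system matrices and any polytope $Q$, define the dual system by (\ref{back}) with the feedthrough matrix transposed, and define alignment by equality in (\ref{align}). With several outputs there are several hyperplanes in (\ref{recursion}). The claim in Appendix A removes them one at a time, each at the cost of one multiplier. We have not studied the computational cost of updating in that generality.

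\begin{thebibliography}{9}
\bibitem{HR} G. Heinig and K. Rost. Introduction to Bezoutians. \emph{Operator Theory: Advances and Applications}, 199:25--118, 2010.
\bibitem{HL} R. Hill and Y. Luo. Exact recursive updating of uncertainty sets for discrete-time plants with a lag. arXiv:1703.07946, 2017.
\bibitem{HLS14} R. Hill, Y. Luo and U. Schwerdtfeger. Exact recursive estimation of linear systems subject to bounded disturbances. arXiv:1405.1506, 2014.
\bibitem{HLS} R. Hill, Y. Luo and U. Schwerdtfeger. Exact recursive updating of uncertainty sets. arXiv:1612.04918, 2016.
\bibitem{LG} C. Le Guernic and A. Girard. Reachability analysis of hybrid systems using support functions. In \emph{Computer Aided Verification}, LNCS 5643, pages 540--554. Springer, 2009.
\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Sch} F. C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. \emph{IEEE Trans. Automatic Control}, 13:22--28, 1968.
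\bibitem{Wit} H. S. Witsenhausen. Sets of possible states of linear systems given perturbed observations. \emph{IEEE Trans. Automatic Control}, 13:556--558, 1968.
\bibitem{Zie} G. M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{fund}}

\textbf{Claim.} \textit{Let $\varphi$ and $e$ be affine functions on a polytope $K$, with $\varphi\le0$ at every point of $K$ where $e=0$. Then there is $t\in\R$ such that $\varphi\le te$ on $K$.}

\medskip
Write $K$ as the convex hull of a finite set $V$. It suffices to have $\varphi\le te$ on $V$, and the points of $V$ with $e=0$ impose no condition on $t$. So we need
\begin{equation}\label{ratios}
\frac{\varphi(p)}{e(p)}\le t\le\frac{\varphi(q)}{e(q)},
\end{equation}
the left inequality for each $p\in V$ with $e(p)>0$, and the right for each $q\in V$ with $e(q)<0$. For any such $p$ and $q$, the point
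\[
r_{pq}=\frac{e(p)\,q-e(q)\,p}{e(p)-e(q)}
\]
lies on the segment between them and has $e(r_{pq})=0$. Hence $\varphi(r_{pq})\le0$, that is, $e(p)\varphi(q)\le e(q)\varphi(p)$. Dividing by the negative number $e(p)e(q)$ gives $\varphi(q)/e(q)\ge\varphi(p)/e(p)$. None of the finitely many lower bounds in (\ref{ratios}) exceeds any of the finitely many upper bounds, so $t$ exists; this includes the case where either list is empty. The claim is proved.

Now take $K=S_k\times Q$ and
\[
e(\x,y,u)=\CC\x+n_1u-y,\qquad \varphi(\x,y,u)=\ip{\f^+}{\A\x+\B u}-h_{S_{k+1}}(\f^+).
\]
Maximising both sides of (\ref{identity}) over $K$ gives
\[
J_{\f^+}(t)-h_{S_{k+1}}(\f^+)=\max_K\,(\varphi-te).
\]
By (\ref{recursion}) the maximum of $\varphi$ on $K\cap\{e=0\}$ is zero. So the right side is non-negative for every $t$, and by the claim it is zero for some $t$. \qed

\begin{remark}\label{section}
The familiar fact that $K\cap\{e=0\}$ is a polytope can be seen from the same points $r_{pq}$. Let $r=\sum_{v\in V}\alpha_vv$ be a convex combination with $e(r)=0$, and put $\sigma=\sum_p\alpha_pe(p)=-\sum_q\alpha_qe(q)$. Then $r$ is the convex combination
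\[
r=\sum_{e(v)=0}\alpha_vv+\sum_{p,q}\frac{\alpha_p\alpha_q\,(e(p)-e(q))}{\sigma}\,r_{pq},
\]
where the second sum is omitted if $\sigma=0$.
\end{remark}

\section{Proof of Theorem \ref{forward}}

Consider any step of (\ref{primal}) with $\x\in S_k$ and $(y,u)\in Q$, and any step of (\ref{dual}). Then $\x^+\in S_{k+1}$, and (\ref{identity}) and Theorem \ref{fund} give
\begin{equation}\label{chain}
\ip{\f}{\x}+y^*y+u^*u\;=\;\ip{\f^+}{\x^+}\;\le\;h_{S_{k+1}}(\f^+)\;\le\;J_{\f^+}(y^*)\;=\;h_{S_k}(\f)+h_Q(y^*,u^*).
\end{equation}
The first inequality is tight exactly when $\f^+\in\NC_{S_{k+1}}(\x^+)$. The second is tight exactly when $y^*$ minimises $J_{\f^+}$. By (\ref{align}) and $\ip{\f}{\x}\le h_{S_k}(\f)$, the two ends agree exactly when $\f\in\NC_{S_k}(\x)$ and $(y,u)$ is aligned with $(y^*,u^*)$.

Each side of the asserted equivalence includes $(y,u)\in Q$, so we may assume this. Membership of $M$ then says that the ends of (\ref{chain}) agree, while (a) and (b) say that both inequalities are tight. \qed

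\section{Proof of Theorem \ref{backward}}

Since $\x$ is a precursor of $\x^+$, (\ref{primal}) holds for some $(y,u)\in Q$. By Theorem \ref{fund} we can choose a minimiser $y^*$ of $J_{\f^+}$. Define $\f$ and $u^*$ by (\ref{back}), so that (\ref{dual}) holds. Both inequalities in (\ref{chain}) are tight, so its ends agree. Hence $\f\in\NC_{S_k}(\x)$ and $(u,y^*)\in M(\x,\f,z_k)$. \qed

\section{Proof of Theorem \ref{history}}

We first translate $\mathcal P$ into state-space terms, by a substitution that also appears in \cite{HLS}. Because of the form of $\A$ and $\B$, the states along any trajectory of (\ref{primal}) are windows $\x_j=\theta_{j-m:j-1}$ of one scalar sequence, with $u_j=\sum_{i=0}^md_{i+1}\theta_{j-i}$ and $y_j=\sum_{i=0}^mn_{i+1}\theta_{j-i}$. Writing $\bm\theta=\theta_{1:k}$, we have
\begin{equation}\label{theta}
\uu=\D\bm\theta+\begin{bmatrix}\DU\x_1\\\mathbf 0\end{bmatrix},\qquad
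\yy=\N\bm\theta+\begin{bmatrix}\NU\x_1\\\mathbf 0\end{bmatrix},\qquad
\x_{k+1}=\theta_{k-m+1:k}.
\end{equation}
Polynomials in the same shift matrix commute, so $\D\N=\N\D$ and $\DU\NU=\NU\DU$. The first $m$ columns of $\D$ consist of $\DL$, $\DU$ and zeros, stacked and cut to $k$ rows, and likewise for $\N$. Hence (\ref{theta}) satisfies the equality constraint of $\mathcal P$. Since $\D$ is invertible, that constraint determines $\yy$ from $\uu$, so its solutions are exactly the trajectories from $\x_1$.

Over the last $m$ steps, $u_{k-m+1:k}=\DL\x_{k+1}+\DU\x_{k-m+1}$ and $y_{k-m+1:k}=\NL\x_{k+1}+\NU\x_{k-m+1}$. Therefore
\[
\NU u_{k-m+1:k}-\DU y_{k-m+1:k}=(\NU\DL-\DU\NL)\x_{k+1}=\BT\x_{k+1},
\]
where the last equality is the lower left block of $\D\N=\N\D$ in size $2m$. So $\mathcal P$ maximises $\ip{\f^+}{\x_{k+1}}$ over the trajectories that obey the noise bounds. Their end points form the polytope $S_{k+1}$, so the maximum is attained.

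For any $\yy^*$ and $\uu^*$, (\ref{theta}) gives
\begin{equation}\label{pairing}
\ip{\yy^*}{\yy}+\ip{\uu^*}{\uu}=\ip{\N^\T\yy^*+\D^\T\uu^*}{\bm\theta}-\ip{\x_1^*}{\x_1}.
\end{equation}
For feasible solutions of the two programs the right side is $\ip{\f^+}{\x_{k+1}}-\ip{\x_1^*}{\x_1}$. The dual cost minus the primal cost is then
\[
\sum_{j=1}^k\bigl[h_{Q(z_j)}(y_j^*,u_j^*)-y_j^*y_j-u_j^*u_j\bigr].
\]
By (\ref{align}) this is non-negative, and is zero exactly under alignment. All assertions of the theorem follow once we exhibit one aligned pair of feasible solutions.

Take an optimal trajectory, so that $\f_{k+1}:=\f^+\in\NC_{S_{k+1}}(\x_{k+1})$. For $j=k,\dots,1$ apply Theorem \ref{backward} to $\x_{j+1}$, $\f_{j+1}$ and the precursor $\x_j$. The input it returns is $u_j$, because $\B\ne\mathbf 0$. We obtain a dual trajectory $\f_j\in\NC_{S_j}(\x_j)$ whose signals $(y_j^*,u_j^*)$ are aligned with $(y_j,u_j)$.

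To see that these signals are feasible for $\mathcal D$, sum (\ref{identity}) over $j$ along an arbitrary primal trajectory from the zero state, with no bounds imposed. The sum telescopes to $\ip{\yy^*}{\yy}+\ip{\uu^*}{\uu}=\ip{\f^+}{\x_{k+1}}$. By (\ref{pairing}) this reads
\[
\ip{\N^\T\yy^*+\D^\T\uu^*}{\bm\theta}=\ip{\f^+}{\theta_{k-m+1:k}}.
\]
Since $\bm\theta=\D^{-1}\uu$ is arbitrary, this is the constraint of $\mathcal D$. \qed

\end{document}
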